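# Minimal Generalization for Subtree Patterns and Nested Regular Patterns Is Not in NC unless P ⊆ polyL

Claude

*Autonomous unpublished manuscript*

**Abstract**

A refinement operator finds a minimal generalization of a sample one small step at a time. We ask whether this search can be parallelized when any minimal generalization is accepted as the answer. For subtree patterns, where the problem is to find any maximal common subtree containing the root, we show that it cannot, unless every problem in **P** is solvable in polylogarithmic space. This holds for unlabelled trees of height seven, ordered or unordered. Over two or more letters it also holds for k-minimal multiple generalizations, for every fixed k and bounded height, although these are computable in polynomial time. We obtain the same lower bound for a single regular pattern with nesting, over three letters and at height eight. The proof uses low-degree testing, and the reduction has quasi-polynomial size. Regular patterns without nesting remain open.

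## 1 Introduction

Arimura, Shinohara and Otsuki [ASO93] gave a general design for computing a k-minimal multiple generalization (k-mmg) of a sample. It runs in polynomial time whenever subsumption is easy and there is a complete and efficient refinement operator. They intended it for strings, terms and complex database objects alike. For regular patterns with a bounded number of variables, they also placed the computation in NC. That argument uses the fact that a word has only polynomially many generalizations. Without such a bound, the design walks down a long chain of refinements, as do Shinohara's algorithm and its descendants [Shi82, FMMS18].

In this paper we ask whether the walk is necessary. The difficulty is that a learner may return *any* minimal generalization. Hardness results for a distinguished solution, such as the longest common subsequence [Mai78] or a lexicographically first maximal subgraph [Coo85, Miy89], therefore do not apply. Indeed, the lexicographically first maximal independent set of a graph is **P**-complete, while some maximal independent set can be found in NC [KW85]. The closest earlier result is the lower bound of Karp, Upfal and Wigderson [KUW88]. It does allow any maximal set, but the instance is hidden behind an oracle, whereas a learner sees its whole sample. For trees of bounded height, Komoto, Kurita and Ono [KKO26] study the different problem of listing all maximal frequent trees.

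We prove a lower bound for a concrete class. A *subtree pattern* is a rooted tree, and it stands for all trees that can be grown from it by adding leaves. In database terms, these are nested lists in the ordered case and nested bags in the unordered case. Unions of k subtree patterns are polynomial time inferable from positive data. Let polyL be the class of problems solvable in polylogarithmic space. We show that, unless **P** ⊆ polyL, no NC algorithm finds any of the following.

1. A maximal common subtree of a set of unlabelled trees of height at most 7, ordered or unordered.
2. A k-mmg by subtree patterns, for any fixed k, over two letters and at height at most $7+\lceil\log_2 k\rceil$.
3. A minimal language of one nested regular pattern, over three letters and at height at most 8.

The proof builds a sample whose maximal common subtrees all reveal the value of a given circuit. From [KUW88] we take the idea of capacities that fill up one after another. In our construction the sets that carry these capacities are determined by the computation of the circuit, so the reduction does not know them. The main step, Lemma 9, enforces the capacities exactly in spite of this. Its algebraic tools come from probabilistically checkable proofs and are credited where they are used.

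Section 2 gives definitions and the polynomial time upper bound. Sections 3 and 4 encode a computation and show how to read the encoding. Section 5 turns it into a set system. Section 6 realizes that system by trees and proves the main theorem. Section 7 treats nested regular patterns and states the limits of the results.

## 2 Subtree patterns and identification in the limit

Let $\Sigma$ be a finite nonempty alphabet. A *tree* is a finite rooted tree in which every node except the root has a label in $\Sigma$. Its *height* is the largest number of edges on a path from the root. Trees are either all ordered or all unordered, and isomorphic trees are identified. Everything before Section 7 applies to both cases.

**Definition 1** A *pruning* of a tree $t$ is a set of nodes that contains the root and is closed under taking parents. We call $s$ a *subtree* of $t$, and write $s\preceq t$, if $s$ is isomorphic to a pruning of $t$. The language of the *subtree pattern* $s$ is $L(s)=\{t \mid s\preceq t\}$. For a set $P$ of patterns, $L(P)$ is the union of their languages.

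Thus $s\preceq t$ if and only if the children of the root of $s$ can be mapped injectively to those of $t$, preserving labels and, recursively, the relation $\preceq$. In the ordered case the map must be increasing. Ordered trees of height one are strings, and on them $\preceq$ is the subsequence relation. The relation is decidable in polynomial time, by a greedy scan in the ordered case and by bipartite matching in the unordered case. For ordered trees of bounded height, the scan needs only logarithmic space.

Since $s\in L(s)$, we have $L(P)\subseteq L(Q)$ exactly when every member of $P$ has a subtree in $Q$. Hence the class is compact with respect to containment over every alphabet, and the following definition agrees with the syntactic one in [ASO93].

**Definition 2** A *sample* is a finite nonempty set $S$ of trees. A set $P$ of at most $k$ patterns is a *k-mmg* of $S$ if $S\subseteq L(P)$ and no set $Q$ of at most $k$ patterns satisfies $S\subseteq L(Q)\subsetneq L(P)$.

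In particular, a 1-mmg is a maximal common subtree of $S$.

An inference machine reads an enumeration of a language and makes a guess after each example. It *identifies* a class if, on every enumeration of every language in the class, its guesses converge to a correct description. It is *consistent* if each guess covers the examples read so far. It is *conservative* if it keeps a guess until an example contradicts it. Here the guesses are sets of at most $k$ patterns.

**Lemma 1** *If a consistent and conservative machine identifies the unions of at most $k$ subtree pattern languages, then its guess after reading a list of $S$ is a k-mmg of $S$.*

**Proof.** Let $P$ be the guess, and suppose that $S\subseteq L(Q)\subsetneq L(P)$ with $|Q|\le k$. Continue the list to an enumeration of $L(Q)$. The machine never abandons $P$, so it fails on $L(Q)$. □

Let $\rho(s)$ be the set of trees obtained by adding one leaf to $s$. This is a complete and efficient refinement operator, so the next theorem is an instance of the approach of [ASO93]. We include a direct proof.

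**Theorem 2** *For fixed $k$ and $\Sigma$, a k-mmg of a sample is computable in polynomial time.*

**Proof.** We maintain a cover $P$ of $S$ with $|P|\le k$, starting from the one-node tree. We always discard members that cover no example or have another member as a subtree. As long as some cover $Q'\subseteq P\cup\rho(P)$ satisfies $|Q'|\le k$ and $L(Q')\subsetneq L(P)$, we replace $P$ by it.

Such a $Q'$ exists unless $P$ is a k-mmg. Indeed, let $S\subseteq L(Q)\subsetneq L(P)$ with $|Q|\le k$. Obtain $Q'$ by replacing each $t\in Q\setminus P$ by a subtree of $t$ in $\rho(P)$. Then $L(Q)\subseteq L(Q')\subseteq L(P)$. Some $s\in P$ lies outside $L(Q)$. It also lies outside $L(Q')$, because no member of $P$ is a proper subtree of $s$.

Each replacement drops a member, and every new member is larger than some dropped one. So the vector that counts the members of each size decreases lexicographically. There are at most $(\|S\|+1)^k$ such vectors, where $\|S\|$ is the total size of $S$. □

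A tree has finitely many subtrees, so the class has finite thickness. By [Wri89] and [ASO93, Lemma 1], the unions are therefore identifiable with consistent and conservative polynomial time updating.

By NC we mean uniform NC. Every NC function is computable in polylogarithmic space [Bor77].

## 3 Encoding a computation by polynomials

Evaluating a circuit made of constants and NAND gates is **P**-complete under logarithmic space reductions [Lad75]. Fix such a circuit. Let $F$ be the field with $p$ elements, where the large prime $p$ is chosen in Section 4.

We first rewrite the circuit as a system

$$y_i=c_i+\sum_{l<i}M_{il}\,y_l^2\qquad(1\le i\le T)\tag{1}$$

over $F$, with at most three nonzero $M_{il}$ for each $i$. The NAND of Boolean values $y_u,y_v$ is produced by the two equations

$$y_i=y_u^2-y_v^2,\qquad y_{i+1}=1-\tfrac12\,(y_u^2+y_v^2-y_i^2).$$

By appending equations $y_i=y_{i-1}^2$, we may assume that $T=2^m\ge2$ and that $y_T\in\{0,1\}$ is the value of the circuit. The number $T$ is linear in the number of gates.

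We encode each initial part of the solution by the partial sums of the sum-check protocol [LFKN92, BFLS91]. The idea of updating such a proof locally as a computation advances appears in Naor, Paneth and Rothblum [NPR19].

Identify $\{1,\dots,T\}$ with $\{0,1\}^m$. Let $\chi_i$ be the multilinear polynomial that is 1 at $i$ and 0 at the other Boolean points. For $0\le j\le T$ and $r,u\in F^m$, put

$$Y_j(r)=\sum_{i\le j}y_i\chi_i(r),\quad C_j(r)=\sum_{i\le j}c_i\chi_i(r),\quad M_j(r,u)=\sum_{l<i\le j}M_{il}\chi_i(r)\chi_l(u).$$

By (1),

$$Y_j(r)=C_j(r)+\sum_{e\in\{0,1\}^m}M_j(r,e)\,Y_j(e)^2.\tag{2}$$

Write $u_{\le t}e$ for the first $t$ coordinates of $u$ followed by $e$. Let $\lambda_0,\dots,\lambda_m$ be the Lagrange polynomials for the nodes $0,\dots,m$.

**Definition 3** Let $n=2m+1$ and $d=5m$. The *encoding at step $j$* is the polynomial $\Pi_j:F^n\to F$ given by

$$\Pi_j(\tau,r,u)=\sum_{t=0}^m\lambda_t(\tau)\sum_{e\in\{0,1\}^{m-t}}M_j(r,u_{\le t}e)\,Y_j(u_{\le t}e)^2 .$$

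Its total degree is at most $d$, and $\Pi_0=0$. By (2),

$$Y_j(u)=C_j(u)+\Pi_j(0,u,\mathbf 0).\tag{3}$$

Let $u^{t,0}$ and $u^{t,1}$ denote $u$ with its $t$-th coordinate set to 0 and to 1. For a function $f:F^n\to F$, define

$$\begin{aligned}(\Gamma_jf)(\tau,r,u)={}&\lambda_m(\tau)\,M_j(r,u)\bigl(C_j(u)+f(0,u,\mathbf 0)\bigr)^2\\&+\sum_{t=1}^m\lambda_{t-1}(\tau)\bigl(f(t,r,u^{t,0})+f(t,r,u^{t,1})\bigr).\end{aligned}$$

The *check at $w\in F^n$* is the equation $f(w)=(\Gamma_jf)(w)$. It involves $2m+2$ values of $f$.

**Lemma 3** *The polynomial $\Pi_j$ satisfies the check at every point. Any other polynomial of degree at most $d$ satisfies it on at most a fraction $3d/p$ of the points.*

**Proof.** The first claim follows from (3) and from splitting each inner sum of Definition 3 on the first coordinate of $e$.

Conversely, suppose that $f=\Gamma_jf$ everywhere, and put $Y(u)=C_j(u)+f(0,u,\mathbf 0)$. Taking $\tau=m,m-1,\dots,0$ in turn gives

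$$f(t,r,u)=\sum_{e\in\{0,1\}^{m-t}}M_j(r,u_{\le t}e)\,Y(u_{\le t}e)^2\qquad(0\le t\le m).$$

The case $t=0$ shows that $Y$ satisfies (2) in place of $Y_j$. At the Boolean points $i\le j$ this is the triangular system (1), so $Y(i)=y_i$ there. The right side of (2) depends only on these values. Hence $Y=Y_j$ everywhere, and $f$ agrees with $\Pi_j$ for $\tau=0,\dots,m$. Both $f=\Gamma_jf$ and $\Pi_j$ have degree at most $m$ in $\tau$, so $f=\Pi_j$.

Thus, if $f\ne\Pi_j$ has degree at most $d$, then $f-\Gamma_jf$ is a nonzero polynomial of degree at most $3m+2d\le3d$. The Schwartz–Zippel lemma gives the bound. □

**Lemma 4** *For $j<T$ and $w^*\in F^n$, the value $\Pi_{j+1}(w^*)$ can be computed from at most $4m+8$ values of $\Pi_j$. Likewise, $y_T$ can be computed from one value of $\Pi_T$. The query points and the rule for combining the answers are computable from the circuit, $j$ and $w^*$ in space $O(m\log p)$.*

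**Proof.** By (3), a value of $Y_j$ costs one query. This proves the claim on $y_T$, and shows that three queries determine $y_{j+1}$.

Let $I$ consist of $j+1$ and the indices $l$ with $M_{j+1,l}\ne0$, so that $|I|\le 4$. As functions of $u$, both $Y_{j+1}-Y_j$ and $M_{j+1}-M_j$ are combinations of the $\chi_l$ with $l\in I$. Moreover, $\chi_l(u_{\le t}e)=0$ unless $e$ is a suffix of $l$. So for each $t$, at most four terms of Definition 3 change from step $j$ to step $j+1$. Each change is determined by $y_{j+1}$ and one value of $Y_j$.

Together with $\Pi_j(w^*)$, this makes at most $3+4(m+1)+1$ queries. The computation stores $O(m)$ field elements and evaluates only $C_j$, $M_j$, $M_{j+1}$, $\chi_l$ and $\lambda_t$, which are explicit in the circuit. □

We call each computation in Lemma 4 a *task at step $j$*, where $j=T$ for the computation of $y_T$. The *true output* of the task is $\Pi_{j+1}(w^*)$ or $y_T$, respectively.

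## 4 Reading the encoding from short lists

In Section 5, a set will propose a short list of values at each point of $F^n$. We need to perform a task reliably from such lists. We use the low-degree test of Arora and Sudan in the following weak form. The *success rate* of $f:F^n\to F$ is the average, over $x,v\in F^n$, of the largest fraction of $t\in F$ on which $f(x+tv)$ agrees with a univariate polynomial of degree at most $d$.

**Lemma 5 (Arora and Sudan [AS03])** *There is an absolute constant $\beta\ge1$ with the following property. Let $n,d\ge2$, $0<\delta\le1/2$ and $p\ge(nd/\delta)^\beta$. If $f$ has success rate at least $\delta$, then $f$ agrees with a polynomial of total degree at most $d$ on at least a fraction $\delta^\beta$ of $F^n$.*

Set

$$h=6m+10,\quad\gamma=\frac1{4T+8},\quad\ell=\frac4{\gamma^4},\quad\varepsilon=\frac\gamma{12},\quad\delta=\frac{\varepsilon^2}{\ell},\quad\eta=\frac{\delta^\beta}2,\quad K=\Bigl\lceil\frac{2\ell}\eta\Bigr\rceil,$$

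where we take $\beta$ to be an integer. Let $p$ be the least prime exceeding both $(nd/\delta)^\beta$ and $4K^2dh/\varepsilon$. Then $p=T^{O(1)}$.

The next definition passes a curve through the queries, as in [ALMSS98]. Lemma 6 is a version for lists of the decode-or-reject property of [MR10].

**Definition 4** A *test* for a task at step $j$ is a triple $(w,x,v)$ of points of $F^n$. List the queries of the task and of the check at $w$ as $w_1,\dots,w_h$, with repetitions if necessary. Let $\varphi:F\to F^n$ be the curve of degree at most $h$ with $\varphi(0)=x$ and $\varphi(i)=w_i$. The *surface* of the test is

$$\psi(s,t)=\varphi(s)+tv.$$

A *view* is a polynomial $g(s,t)$ of total degree at most $dh$ and of degree at most $d$ in $t$. It answers the $i$-th query by $g(i,0)$. It is *accepted* if these answers satisfy the check. Its *output* is the result of the task on these answers.

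If $f$ has degree at most $d$, then $f\circ\psi$ is a view. The view $\Pi_j\circ\psi$ is accepted and has the true output. There are at most $p^\nu$ views, where $\nu=(dh+1)(d+1)=O(\log^3T)$.

**Lemma 6** *Let $\Lambda\subseteq F^n\times F$ with $|\Lambda|\le\ell p^n$. Every task has a test such that each accepted view $g$ whose output is not the true one satisfies*

$$\Pr_{z\in F^2}\bigl[(\psi(z),g(z))\in\Lambda\bigr]\le\gamma/4 .$$

**Proof.** Call a polynomial of degree at most $d$ *popular* if at least $\eta p^n$ points of its graph lie in $\Lambda$. Two distinct graphs share at most $dp^{n-1}$ points. So $K$ popular polynomials would give

$$|\Lambda|\ge(K\eta-K^2d/p)\,p^n>\ell p^n.$$

Hence there are fewer than $K$ of them. Remove their graphs from $\Lambda$ to obtain $\Lambda'$, and write $\Lambda'(w)=\{y\mid(w,y)\in\Lambda'\}$.

For $x,v\in F^n$, choose a univariate polynomial $g_{x,v}$ of degree at most $d$ that maximizes

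$$a(x,v)=\Pr_t\,[\,g_{x,v}(t)\in\Lambda'(x+tv)\,].$$

*Claim.* The average $\bar a$ of $a(x,v)$ is at most $\varepsilon$.

To see this, choose $f(w)$ uniformly from $\Lambda'(w)$ when that set is nonempty. Otherwise let $f(w)$ be the $(d+1)$-th power of the first coordinate of $w$. For uniform $x,v,t$, let $A$ be the event $g_{x,v}(t)\in\Lambda'(x+tv)$. By the Cauchy–Schwarz inequality, the expected success rate of $f$ is at least

$$\mathbb E\Bigl[\frac{1_A}{|\Lambda'(x+tv)|}\Bigr]\ge\frac{\Pr[A]^2}{\mathbb E\,|\Lambda'(x+tv)|}\ge\frac{\bar a^2}{\ell},$$

where the first quotient is read as 0 outside $A$. Suppose that $\bar a>\varepsilon$. Then some choice of $f$ has success rate at least $\delta$. By Lemma 5, it agrees with a polynomial of degree at most $d$ on a fraction at least $2\eta$ of the points. Points with empty lists contribute at most $(d+1)/p\le\eta$ to this fraction. So the polynomial has at least $\eta p^n$ points of its graph in $\Lambda'$. It is then popular, but popular graphs were removed. This proves the claim.

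Now we choose the test. Since $3dK<p$, Lemma 3 gives a point $w$ at which every popular polynomial other than $\Pi_j$ fails the check. Fix this $w$. For uniform $x,v$ and any $s\notin\{1,\dots,h\}$, the pair $(\varphi(s),v)$ is uniform. So we can fix $x,v$ such that the average of $a(\varphi(s),v)$ over $s\in F$ is at most $\varepsilon+h/p\le2\varepsilon$.

Let $g$ be an accepted view with a wrong output. For each $s$, the polynomial $g(s,\cdot)$ has degree at most $d$. Hence $(\psi(z),g(z))\in\Lambda'$ for at most a fraction $2\varepsilon$ of the $z$. Furthermore, $g\ne f\circ\psi$ for every popular $f$, because such a view is either rejected or has the true output. So the removed graphs contribute at most $Kdh/p\le\varepsilon$. The total is at most $3\varepsilon=\gamma/4$. □

## 5 A set system that carries out the computation

Let $q$ be the least prime with $q\ge4(T+1)p^n$, so that $q\le8(T+1)p^n$. Put $\Omega=\mathbb F_q^3$. A *symbol* is a pair $\sigma=(w,y)\in F^n\times F$. Regard $w$ and $y$ as elements of $\mathbb F_q$ through their numberings by $0,\dots,p^n-1$ and $0,\dots,p-1$. The *cells* of $\sigma$ are the $q$ parallel planes

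$$\{\omega\in\Omega\mid\omega_0+w\omega_1+y\omega_2=\kappa\}\qquad(\kappa\in\mathbb F_q).$$

We also use a special mark $*$, whose only cell is $\Omega$. For $0\le j\le T+1$ let $\theta_j=(j+1)\gamma$. Thus $\theta_{T+1}=1/4$.

**Definition 5** Let $\sigma$ be a symbol or $*$. A set $Z\subseteq\Omega$ *passes $\sigma$ at level $j$* if $|Z\cap H|\le\theta_j|H|$ for some cell $H$ of $\sigma$. Otherwise it *fails* $\sigma$ at level $j$.

**Lemma 7** *If $Z$ fails some symbol, or $*$, at level $j+1$, then $Z$ passes at most $p^n/\gamma^3$ symbols at level $j$.*

**Proof.** The cells of a symbol partition $\Omega$, so the density $\zeta=|Z|/|\Omega|$ exceeds $\theta_{j+1}$.

Give $\Omega$ the uniform probability measure. For each symbol, consider the real functions of mean zero that are constant on its cells. These spaces are mutually orthogonal, because cells of distinct symbols meet in a fraction $1/q^2$ of $\Omega$.

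If $Z$ passes $\sigma$ at level $j$, then the projection of $1_Z-\zeta$ on the space of $\sigma$ is below $-\gamma$ on one cell. Its squared norm is therefore at least $\gamma^2/q$. Since $\|1_Z-\zeta\|^2\le1/4$, Bessel's inequality bounds the number of such symbols by $q/(4\gamma^2)\le p^n/\gamma^3$. □

Let $B=F^{\nu+3}$, and call its elements *blocks*. Our ground set is $U=B\times\Omega$. For $X\subseteq U$, put $X_b=\{\omega\mid(b,\omega)\in X\}$.

**Definition 6** Let $\alpha$ assign a symbol to each block. A set $X\subseteq U$ satisfies the *condition* $\Phi_j(\alpha)$ if there are at most $\theta_j|B|$ blocks $b$ such that $X_b$ fails $\alpha(b)$ at level $j$. We write $\Phi_j(w,y)$ when $\alpha$ is constantly $(w,y)$, and define $\Phi_j(*)$ in the same way.

We would like to impose the following requirement.

**Definition 7** A set $X\subseteq U$ is *admissible* if

1. $\Phi_j(w,\Pi_j(w))$ holds for all $0\le j\le T$ and $w\in F^n$, and
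2. $\Phi_{T+1}(*)$ holds in case $y_T=1$.

It is *maximal* if, in addition, no element can be added to it without losing admissibility.

**Lemma 8** *If $y_T=1$, every admissible set has at most $|U|/2$ elements. If $y_T=0$, every maximal admissible set has at least $3|U|/4$ elements.*

**Proof.** If $y_T=1$, at most a quarter of the sets $X_b$ have density above $1/4$. This gives the first bound.

Let $y_T=0$, let $X$ be maximal, and fix a block $b$. For each pair $(j,w)$ such that $X_b$ passes $(w,\Pi_j(w))$ at level $j$, choose one cell that witnesses this. The chosen cells cover at most a fraction $(T+1)p^n/q\le1/4$ of $\Omega$. Adding to $X_b$ a point outside them preserves every witness, and hence admissibility. So $X_b$ already contains all such points. □

Definition 7 refers to the values of the computation. We now express it by clauses that can be written down without them.

Consider a task at step $j$, a test for it with surface $\psi$, and a matrix $R\in F^{2\times(\nu+3)}$. For a view $g$ and $z\in F^2$, define the assignment

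$$\alpha_{g,z}(b)=\bigl(\psi(Rb+z),\,g(Rb+z)\bigr).$$

For $y\in F$, let $\Delta_y$ be the disjunction of the conditions $\Phi_j(\alpha_{g,z})$ over all $z\in F^2$ and all accepted views $g$ whose output differs from $y$.

**Definition 8** The formula $\Psi$ is the conjunction of the following clauses.

1. $\Phi_0(w,0)$, for every $w\in F^n$.
2. $\Phi_{j+1}(w^*,y)\vee\Delta_y$, for all $0\le j<T$, $w^*\in F^n$ and $y\in F$, every test for the task of computing $\Pi_{j+1}(w^*)$, and every $R$.
3. $\Phi_{T+1}(*)\vee\Delta_1$, for every test for the task of computing $y_T$, and every $R$.

In a clause of the second or third kind, we call the first condition the *head*, and the subscript of $\Delta$ the *claimed value*.

**Lemma 9** *A set $X\subseteq U$ satisfies $\Psi$ if and only if it is admissible.*

**Proof.** Let $X$ be admissible. The clauses of the first kind hold because $\Pi_0=0$. In any other clause, the head holds if the claimed value is the true output. Suppose it is not. Then the view $g=\Pi_j\circ\psi$ occurs in the disjunction. For uniform $z$, the point $Rb+z$ is uniform for each $b$. Hence the average over $z$ of the number of blocks $b$ that fail $\alpha_{g,z}(b)$ at level $j$ equals

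$$\mathbb E_{z'\in F^2}\ \bigl|\{b\mid X_b\text{ fails }(\psi(z'),\Pi_j(\psi(z')))\text{ at level }j\}\bigr|.$$

By admissibility this is at most $\theta_j|B|$. So $\Phi_j(\alpha_{g,z})$ holds for some $z$.

Conversely, let $X$ satisfy $\Psi$. The requirements at level 0 are clauses of $\Psi$. Every other requirement of Definition 7 is the head belonging to some task at a step $j$, with the true output as the claimed value. Suppose that this head is false. We find a test and a matrix for which the rest of the clause is also false.

Let $D$ be the set of blocks that fail the symbol or mark of the head at level $j+1$. Then $|D|>\theta_{j+1}|B|$. For each symbol $\sigma$, put

$$\mu(\sigma)=\frac{|\{b\in D\mid X_b\text{ passes }\sigma\text{ at level }j\}|}{|B|}.$$

Lemma 7 gives $\sum_\sigma\mu(\sigma)\le p^n/\gamma^3$. So the set $\Lambda=\{\sigma\mid\mu(\sigma)\ge\gamma/4\}$ has at most $\ell p^n$ elements. Take the test that Lemma 6 gives for $\Lambda$. Every view $g$ in the disjunction then satisfies

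$$\mathbb E_z\,\mu(\psi(z),g(z))\le\gamma/4+\gamma/4=\gamma/2 .$$

Let $J_{g,z}$ be the number of blocks $b\in D$ that pass $\alpha_{g,z}(b)$ at level $j$. For uniform $R$ and $z$, the points $Rb+z$ are uniform and pairwise independent. Hence $J_{g,z}$ has mean at most $\gamma|B|/2$ and variance at most $|B|/4$. By Chebyshev's inequality,

$$\Pr_{R,z}\bigl[J_{g,z}\ge\gamma|B|\bigr]\le\frac1{\gamma^2|B|}.$$

For uniform $R$, the expected number of pairs $(g,z)$ in the disjunction with $J_{g,z}\ge\gamma|B|$ is therefore at most

$$\frac{p^{\nu+2}}{\gamma^2|B|}=\frac1{\gamma^2p}<1.$$

Fix an $R$ with no such pair. Then, for every $(g,z)$ in the disjunction, more than $|D|-\gamma|B|>\theta_j|B|$ blocks $b$ fail $\alpha_{g,z}(b)$ at level $j$. The whole clause is false, which is a contradiction. □

## 6 Lower bound for k-mmg

We realize $\Psi$ by trees in which all labels are the same letter. Write $[t_1,\dots,t_r]$ for the tree whose root has the trees $t_1,\dots,t_r$ as its children. Put $N=|U|$ and number the elements of $U$ from 1 to $N$.

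The *code* $\mathrm{code}(i)$ is a root with two children, which have $i$ and $2N+1-i$ leaves respectively. All codes have the same size, and no two are isomorphic, even as unordered trees. The *template* is

$$W=\bigl[\,[\,W_b : b\in B\,]\,\bigr],\qquad W_b=\bigl[\,[\ [\mathrm{code}(b,\omega)] : \omega\in\Omega\ ]\,\bigr].$$

It has height 7, and the roots of its codes lie at depth 5. The roots of $W$ and of each $W_b$ have exactly one child. These single children will express disjunctions.

For a pruning $V$ of $W$, let $X(V)$ be the set of elements whose code lies entirely in $V$. An incomplete code is smaller than every code. So $X(V)$ can be read from the isomorphism type of $V$, by listing the codes rooted at depth 5.

**Lemma 10** *For every clause of $\Psi$ there is a tree $E$ of height at most 7 such that, for every pruning $V$ of $W$, we have $V\preceq E$ if and only if $X(V)$ satisfies the clause.*

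**Proof.** For $Z\subseteq U$, let $\mathrm{Slot}(Z)$ be a root with the following children: the codes of the elements of $Z$, and all trees obtained from any code by deleting one leaf. Every proper pruning of $[\mathrm{code}(i)]$ is a subtree of $\mathrm{Slot}(Z)$. The whole of $[\mathrm{code}(i)]$ is a subtree of it exactly when $i\in Z$.

For trees $t,t'$ and an integer $r\ge0$, let

$$\mathrm{Count}(t,t',r)=[\,t^N,t',t^N,t',\dots,t',t^N\,].$$

Here $t'$ occurs $r$ times, and each of the $r+1$ runs $t^N$ consists of $N$ copies of $t$. Suppose that $s=[s_1,\dots,s_a]$, where $a\le N$ and every $s_i\preceq t'$. Then

$$s\preceq\mathrm{Count}(t,t',r)\iff s_i\not\preceq t\text{ for at most }r\text{ indices }i.\tag{4}$$

Indeed, the exceptional children need distinct copies of $t'$. Conversely, we can send them to successive copies of $t'$ and place the other children in the runs of $t$. This map is increasing, so (4) holds for both ordered and unordered trees.

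Now consider a condition $\Phi_j(\alpha)$. Let $H_\kappa$ be the set of $(b,\omega)$ such that $\omega$ lies in the cell of $\alpha(b)$ with index $\kappa$, and let $r=\lfloor\theta_jq^2\rfloor$. For $\Phi_j(*)$, use the single set $H_\kappa=U$ and $r=\lfloor\theta_jq^3\rfloor$. Define

$$\begin{aligned}\mathrm{Pass}&=\bigl[\,\mathrm{Count}(\mathrm{Slot}(U\setminus H_\kappa),\mathrm{Slot}(U),r) : \kappa\,\bigr],\\ \mathrm{Any}&=\bigl[\,[\,\mathrm{Slot}(U)^N\,]\,\bigr],\\ E_{j,\alpha}&=\mathrm{Count}(\mathrm{Pass},\mathrm{Any},\lfloor\theta_j|B|\rfloor).\end{aligned}$$

Every pruning of $W_b$ is a subtree of $\mathrm{Any}$. By (4), the part of $V$ in $W_b$, when present, is a subtree of $\mathrm{Pass}$ exactly when $X(V)_b$ passes $\alpha(b)$ at level $j$. If that part is absent or is a single node, then $X(V)_b$ is empty and passes. Applying (4) again, the child of the root of $V$ embeds into $E_{j,\alpha}$ exactly when $X(V)$ satisfies $\Phi_j(\alpha)$.

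Finally, let $E$ be a root whose children are the trees $E_{j,\alpha}$ for the conditions in the clause. This gives the equivalence whenever the root of $V$ has a child. If $V$ is a single node, both sides are true. □

Let $S$ consist of $W$ and the trees of Lemma 10 for all clauses of $\Psi$.

**Lemma 11** *A pruning $V$ of $W$ is a common subtree of $S$ if and only if $X(V)$ is admissible. If it is, and no pruning properly containing $V$ is a common subtree, then $X(V)$ is maximal. The sample $S$ can be generated from the circuit in space $O(\log^4T)$.*

**Proof.** The first claim combines Lemmas 9 and 10. If $X(V)\cup\{i\}$ is admissible and $i\notin X(V)$, add $\mathrm{code}(i)$ and its ancestors to $V$. This gives a larger common subtree, which proves the second claim.

A view, a block, a matrix, a test and an element of $U$ each take $O(\nu\log p)=O(\log^4T)$ bits. By Lemma 4 and the definition of the check, the acceptance and the output of a view are computable in that space. The trees are printed by a constant number of nested loops over such objects. □

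**Theorem 12** *Fix $k\ge1$ and $\Sigma$, where $k=1$ or $|\Sigma|\ge2$, and consider either ordered or unordered trees. Suppose that an algorithm working in polylogarithmic space outputs some k-mmg of every sample of height at most $7+\lceil\log_2k\rceil$. Then **P** ⊆ polyL. In particular, no NC algorithm does this unless **P** ⊆ polyL.*

**Proof.** First let $k=1$. Since $W\in S$, the output on $S$ is isomorphic to a pruning $V$ of $W$. By Lemma 11, $X(V)$ is a maximal admissible set. By Lemma 8, $y_T=0$ if and only if $|X(V)|>N/2$.

For general $k$, take a *frame* tree with $k$ leaves, all at depth $\lceil\log_2k\rceil$, in which siblings have different labels. Let $\langle s_1,\dots,s_k\rangle$ be obtained by identifying the root of $s_i$ with the $i$-th leaf of the frame. The labels force every embedding to respect the frame, so $\preceq$ holds between two such tuples exactly when it holds in every coordinate. Run the algorithm on the sample of all tuples with coordinates in $S$.

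Let $t_1,\dots,t_a$, with $a\le k$, be the $\preceq$-minimal members of the output. They define the same union as the output. Let $S_i$ be the set of tuples covered by $t_i$. For some $i$, the $i$-th coordinates of the tuples in $S_i$ exhaust $S$. Otherwise we could choose a missing $i$-th coordinate for each $i\le a$ and obtain an uncovered tuple.

For this $i$, the pattern $t_i$ is a maximal common subtree of $S_i$. Indeed, replacing it by a larger common subtree would keep the sample covered and remove the tree $t_i$ from the union. Hence $t_i$ contains the whole frame, and its $i$-th coordinate is a maximal common subtree of $S$.

We can now evaluate the circuit without knowing $i$. For each output pattern and each of its nodes at depth $\lceil\log_2k\rceil$, form the set $X$ of elements whose codes are rooted five levels below that node. Answer 0 exactly when one of these sets satisfies $\Psi$ and has more than $N/2$ elements. This is correct by Lemmas 8, 9 and 11.

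The sample has length $2^{O(\log^4T)}$. We do not store it, but recompute its symbols when they are needed, and we treat the output of the algorithm in the same way. If the algorithm uses space $O(\log^c)$ in the length of its input, where $c\ge1$, the whole procedure uses space $O(\log^{4c}T)$. Circuit evaluation is **P**-complete, so **P** ⊆ polyL. □

**Corollary 13** *Let $k$ and $\Sigma$ be as in Theorem 12. Unions of at most $k$ subtree pattern languages are identifiable with consistent and conservative polynomial time updating. Unless **P** ⊆ polyL, they are not identifiable by a consistent and conservative machine whose current guess is an NC function of the list of examples read so far.*

**Proof.** The first statement was shown in Section 2. The second follows from Lemma 1 and Theorem 12. □

## 7 Nested regular patterns

A subtree pattern cannot say that two siblings are adjacent, or that a gap has a minimum length. Regular patterns can say both. We show that the lower bound survives when these features are added.

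**Definition 9** A *nested regular pattern* $\pi$ is an ordered tree in which some leaves other than the root are variables, all distinct. Its language $L(\pi)$ consists of the trees obtained by replacing each variable by a nonempty sequence of sibling trees, all of whose nodes are labelled.

At height one, restricted to substitutions by leaves, these are the regular patterns of [Shi82, ASO93]. In general they are linear terms with sequence variables; see [KLV14] for generalization of such terms.

**Theorem 14** *Let $|\Sigma|\ge3$. Suppose that an algorithm working in polylogarithmic space finds, for every sample of ordered trees of height at most 8, a nested regular pattern whose language is minimal among those containing the sample. Then **P** ⊆ polyL. The same holds if variables may also be erased.*

**Proof.** Let the trees of $S$ use the letter $a$, and let $\sharp,\flat$ be two other letters. A node with $r$ children has $r+1$ *gaps*, which lie before, between and after its children. Let $t^{\sharp,r}$ be obtained by inserting $r$ leaves labelled $\sharp$ in every gap of every node of $t$, and define $t^{\flat,r}$ likewise. Consider the sample

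$$S'=\{W^{\sharp,1},W^{\flat,1}\}\cup\{E^{\sharp,4N+1}\mid E\in S\}.$$

Let $L(\pi)$ be minimal among the languages containing $S'$. The first two examples force every label in $\pi$ to be $a$. Fix a match of $\pi$ with $W^{\sharp,1}$. It identifies the nonvariable nodes of $\pi$ with a pruning $V$ of $W$. The remaining examples show that $V$ is a common subtree of $S$.

Suppose that a pruning $V'\supsetneq V$ is also a common subtree of $S$. In $W^{\sharp,1}$, take each node outside $V'$ whose parent is in $V'$, and replace it, together with its descendants, by a fresh variable. Call the result $\pi'$. It arises from $\pi$ by substitution, so $L(\pi')\subseteq L(\pi)$.

The pattern $\pi'$ matches both $W^{\sharp,1}$ and $W^{\flat,1}$. A node of $W$ has at most $2N$ children, so every gap of $V'$ holds between 1 and $4N+1$ variables of $\pi'$. Therefore an embedding of $V'$ into $E\in S$ extends to a match of $\pi'$ with $E^{\sharp,4N+1}$. Thus $S'\subseteq L(\pi')$.

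Replacing each variable of $\pi$ by one leaf $\sharp$ gives a member of $L(\pi)$ with too few nodes labelled $a$ to lie in $L(\pi')$. This contradicts the minimality of $L(\pi)$.

So no such $V'$ exists, and $X(V)$ is maximal by Lemma 11. We obtain $V$ by deleting the variables of $\pi$, and evaluate the circuit as in the case $k=1$ of Theorem 12. Every step remains valid when variables may be erased. □

We close with three limits of these results. First, the reduction has quasi-polynomial size. We therefore obtain the consequence **P** ⊆ polyL, and do not claim **P**-completeness under logarithmic space reductions. Second, Corollary 13 concerns machines that compute each guess from the examples. It does not exclude a machine that keeps a state and spreads the work over many stages. Third, nesting supplies both disjunctions in Lemma 10, one over the conditions of a clause and one over the cells of a symbol. Whether a minimal regular pattern language for a sample of strings can be found in NC, with no bound on the number of variables, remains open.
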